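# Testing Monotonicity with a Partially Ordered Range: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the finite partial orders $\Xi$ by the cost of testing whether a function $f:\{0,1\}^n\to\Xi$ is monotone. If every interval of $\Xi$ is a lattice, then $\tilde O(\sqrt n/\epsilon^2)$ queries suffice. For every other $\Xi$ and every fixed $j$, testing at distance $\epsilon=1/\log^{(j)}n$ (the $j$-fold iterated logarithm) requires $2^{\epsilon\sqrt n}$ queries, even with adaptivity and two-sided error. At this distance testing costs as much as learning, up to a polylogarithmic factor in the exponent. Six values already suffice for hardness. The lower bound does not cover constant $\epsilon$.

The proof constructs four monotone sets whose intersection is tiny and hard to find, yet cannot be removed cheaply. Its main tool is an amplification step that can be applied to its own output.

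## 1. Introduction

This paper studies *how the order on the range of a function affects the cost of testing its monotonicity*. Let $\Xi$ be a partially ordered set. A function $f:\{0,1\}^n\to\Xi$ is *monotone* if $x\preceq y$ implies $f(x)\le f(y)$, where strings are compared coordinatewise. It is *$\epsilon$-far* from monotone if making it monotone requires changing more than $\epsilon 2^n$ of its values. A tester queries $f$ and must tell these two cases apart with probability at least $2/3$.

Goldreich, Goldwasser, Lehman, Ron and Samorodnitsky [11] showed that, for a fixed totally ordered range, it suffices to check $O(n/\epsilon)$ random edges of the cube. We determine exactly which finite ranges admit a tester with $\mathrm{poly}(n/\epsilon)$ queries. For all other ranges we prove a nearly optimal exponential lower bound.

Throughout, $\Xi$ is fixed and hidden constants may depend on it.

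### 1.1. Perspective

Two conclusions of [11] have shaped the subject. The first is that the distance to monotonicity, a global quantity, is controlled by the fraction of violated edges, a local one. The second is that testing monotonicity is exponentially cheaper than learning a monotone function.

One might expect both conclusions to hold for every finite range. Monotonicity is still defined by one constraint per edge. Moreover, $f$ is monotone if and only if the Boolean functions $\mathbf 1[f(x)\ge p]$, for $p\in\Xi$, are all monotone, and each of these can be tested. The difficulty is that monotone functions close to these thresholds need not fit together into a function with values in $\Xi$. We show that this difficulty can defeat every tester, so that both conclusions fail.

### 1.2. Two kinds of ranges

An *interval* of $\Xi$ is a set $\{e: p\le e\le q\}$ with $p\le q$. We call $\Xi$ a *local lattice* if each of its intervals is a lattice. A *bowtie* in $\Xi$ consists of elements
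$$\bot\ \le\ a,b\ \le\ c,d\ \le\ \top$$
such that no $e\in\Xi$ satisfies $a,b\le e\le c,d$.

A finite poset is a local lattice if and only if it has no bowtie. Indeed, in a bowtie $a$ and $b$ have no join in $[\bot,\top]$. Conversely, a finite interval that is not a lattice contains two elements $a,b$ with two distinct minimal upper bounds $c,d$.

For example, the six permutations of three letters form a lattice under the weak order and a bowtie under the Bruhat order.

### 1.3. The dichotomy

**Theorem 1.** *Let $\Xi$ be a finite poset that is not an antichain, and let $j,\kappa\ge1$ be fixed integers. Suppose that $(\log n)^{-\kappa}\le\epsilon\le1/\log^{(j)}n$. Then the query complexity of testing monotonicity of functions $f:\{0,1\}^n\to\Xi$ is*

1. $n^{1/2\pm o(1)}$, *if $\Xi$ is a local lattice;*
2. $2^{\tilde\Theta(\sqrt n)}$, *otherwise.*

The same condition decides whether the edge test works. Call an edge $x\prec y$ of the cube *violated* if $f(x)\not\le f(y)$. Following [11], let $\delta_{\rm M}(f)$ be the fraction of violated edges, and let $\epsilon_{\rm M}(f)$ be the distance from $f$ to the nearest monotone function into $\Xi$.

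**Theorem 2.** *Let $\Xi$ be a local lattice with $s$ elements.*

1. *Every $f:\{0,1\}^n\to\Xi$ satisfies $\delta_{\rm M}(f)\ge\frac1{2sn}\left(\frac{\epsilon_{\rm M}(f)}{4s}\right)^s$. If $\Xi$ is a lattice, then $\delta_{\rm M}(f)\ge\frac{\epsilon_{\rm M}(f)}{sn}$.*
2. *For every $\epsilon>0$, monotonicity has a non-adaptive one-sided tester with $\tilde O(\sqrt n/\epsilon^2)$ queries.*

Theorem 2 is a short consequence of known results. Our main contribution is its converse.

**Theorem 3.** *Let $\Xi$ be a poset containing a bowtie, and fix $j\ge1$. Let $n$ be sufficiently large and let $\epsilon=1/\log^{(j)}n$.*

1. *Some $f:\{0,1\}^n\to\Xi$ has $\epsilon_{\rm M}(f)>\epsilon$ and $\delta_{\rm M}(f)\le2^{-\epsilon\sqrt n}$.*
2. *Every monotonicity tester with distance parameter $\epsilon$ makes at least $2^{\epsilon\sqrt n}$ queries. This holds for adaptive testers with two-sided error, and for inputs that take only the six values of the bowtie.*

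In particular, if such a range has a tester with $2^{n^{0.49}}\cdot F(\epsilon)$ queries, then $F$ is not bounded by any tower of exponentials of fixed height in $1/\epsilon$.

**Comment.** Theorem 3 does not require $\Xi$ to be finite. For instance, it applies to real symmetric $2\times2$ matrices under the positive semidefinite order. Take
$$\bot=-I,\qquad a,b=\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad c,d=\sqrt2\,I\pm\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\top=3I.$$
A matrix above $a$ and $b$ has trace at least $2$, whereas a matrix below $c$ and $d$ has trace at most $2\sqrt2-2$.

### 1.4. Testing versus learning

The upper bound in Item 2 of Theorem 1 comes from learning the function.

**Proposition 4.** *For every finite poset $\Xi$ and every $\epsilon>0$, monotonicity can be tested from $n^{O(\sqrt n/\epsilon)}$ uniformly random examples.*

Thus, for a finite range with a bowtie and $\epsilon$ as in Theorem 1, even adaptive queries save at most a polylogarithmic factor in the exponent over learning from examples.

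### 1.5. Techniques

Let $A,B$ be up-sets and $C,D$ down-sets of the cube. They define a function into a bowtie that is monotone outside $Z=A\cap B\cap C\cap D$. The function is far from monotone if typical points of $A$ and $B$ lie below $Z$ while typical points of $C$ and $D$ lie above it. We need this to happen although $Z$ is exponentially small and cannot be located.

To shrink $Z$, we write $2\cdot\mathbf 1_Z$ as a signed sum of four monotone functions. We add up each function over many independent copies of the cube and apply thresholds. A point in the new intersection must have many coordinates in $Z$, which is exponentially unlikely. On the other hand, once these coordinates are moved down or up out of $Z$, they are hidden by ordinary fluctuations.

To hide $Z$, we carry along many *labels*, each with its own four sets, such that sets with different labels do not fit together. In the amplification step, labels become words of an error-correcting code. One step improves both the measure of $Z$ and the number of labels exponentially, and weakens the distance only polynomially. In the final construction, a successful tester must find a collision between two random labelings.

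### 1.6. Related work

For Boolean functions, Khot, Minzer and Safra [15] gave a tester with $\tilde O(\sqrt n/\epsilon^2)$ queries. Chen, Chen, Cui, Pires and Stockwell [7] proved a nearly matching adaptive lower bound. Larger totally ordered ranges were treated in [11, 9, 6, 4], and $O(n/\epsilon)$ queries always suffice for them [6]. Milionis and Pires [16] test coordinate-wise monotonicity of vector-valued allocation rules. General posets have been studied extensively as *domains*, starting with [10]. We know of no published superpolynomial lower bound for a fixed partially ordered *range*.

Exponential lower bounds were proved for several neighboring problems: $2$-monotonicity [13], approximating the distance to monotonicity [18], and intersecting and union-closed families [8]. The bounds in those papers are for non-adaptive testers. The form of Theorem 1 recalls Alon's characterization of the graphs $H$ for which $H$-freeness is easily testable [1].

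We use several existing ideas. The extension of partial monotone maps into a lattice is classical [2]. Proposition 4 follows the testing-by-learning scheme of [12]. Our addresses are based on Talagrand's random DNFs [19], which Belovs and Blais [3] brought to monotonicity testing. One of our codes is the Nisan–Wigderson design [17].

### 1.7. An open problem

Each amplification step loses a power of $\epsilon$, so Theorem 3 needs $\epsilon$ to tend to zero, although very slowly. For *constant* $\epsilon$, we do not know whether monotonicity into the six-element bowtie can be tested with $\mathrm{poly}(n)$ queries.

### Organization

Section 2 lists the known results that we use. Section 3 proves Theorem 2 and Proposition 4, and derives Theorem 1. Section 4 proves Theorem 3 from the existence of certain gadgets, which are constructed in Section 5.

## 2. Preliminaries

Logarithms are to base 2, and $\log^{(0)}x=x$. Measures, expectations and variances on a cube are uniform unless stated otherwise. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$. An *up-set* is a set with a monotone indicator, and a *down-set* is the complement of an up-set.

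We use the following facts about Boolean functions on $\{0,1\}^n$. The proof of Theorem 3 needs none of them.

- **(F1)** [11] Every $f$ satisfies $\epsilon_{\rm M}(f)\le n\,\delta_{\rm M}(f)$.
- **(F2)** [15] Monotonicity has a non-adaptive one-sided tester with $\tilde O(\sqrt n/\epsilon^2)$ queries.
- **(F3)** [7] For every $\xi>0$ there is a constant $\epsilon_\xi>0$ such that every monotonicity tester with distance parameter $\epsilon_\xi$ makes $\Omega(n^{1/2-\xi})$ queries.
- **(F4)** [5] Monotone functions can be learned to error $\epsilon$, with any constant confidence, from $n^{O(\sqrt n/\epsilon)}$ uniform examples.
- **(F5)** [14] The measure of an intersection of up-sets is at least the product of their measures. The same holds for down-sets.

## 3. Proofs of Theorem 2, Proposition 4 and Theorem 1

For $p\in\Xi$, define the Boolean functions $f_p=\mathbf 1[f\ge p]$ and $f^p=\mathbf 1[f\not\le p]$. An edge violated by either of them is violated by $f$.

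**Lemma 5.** *If $\Xi$ is finite and the interval $I\subseteq\Xi$ is a lattice, then*
$$\epsilon_{\rm M}(f)\le\Pr[f\notin I]+\sum_{p\in\Xi}\epsilon_{\rm M}(f_p).$$

**Proof.** Let $g_p$ be a monotone Boolean function closest to $f_p$. Let $G$ be the set of points at which $f\in I$ and $f_p=g_p$ for all $p$. If $x\preceq y$ lie in $G$ and $p=f(x)$, then $g_p(y)\ge g_p(x)=1$, so $f(y)\ge f(x)$.

Define $g(y)$ as the join in $I$ of $\{f(x):x\in G,\ x\preceq y\}$, where the empty join is the least element of $I$. Then $g$ is monotone and agrees with $f$ on $G$. ∎

**Proof of Theorem 2.**

*Item 1.* Put $\epsilon=\epsilon_{\rm M}(f)$ and $\eta=n\delta_{\rm M}(f)$. By (F1), each $f_p$ is within $\eta$ of a monotone function $g_p$, and the same holds for each $f^p$. If $\Xi$ is a lattice, Lemma 5 gives $\epsilon\le s\eta$.

In general, suppose that $\eta<(\epsilon/4s)^s/2s$. Let $S$ be the set of values that $f$ takes with probability at least $\epsilon/2s$. For $p\in S$ we have $\Pr[g_p=1]\ge\epsilon/4s$. By (F5), these functions $g_p$ are simultaneously 1 on a set of measure at least $(\epsilon/4s)^s>s\eta$. Hence at some point all $f_p$ with $p\in S$ equal 1, so $S$ has an upper bound. The same argument with the functions $f^p$ gives a lower bound.

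Thus $S$ lies in an interval, and Lemma 5 yields $\epsilon\le\epsilon/2+s\eta<\epsilon$, a contradiction.

*Item 2.* Run the tester of (F2) on each $f_p$ with distance parameter $\epsilon/2s$, and reject if any run rejects. Also query $O(1/\epsilon)$ random points, and reject if their values do not lie in a common interval.

A monotone $f$ takes values in $[f(0^n),f(1^n)]$, so it is always accepted. Let $f$ be $\epsilon$-far. If some $f_p$ is $(\epsilon/2s)$-far, the first stage rejects with probability at least $2/3$. Otherwise Lemma 5 gives $\Pr[f\notin I]>\epsilon/2$ for each of the at most $s^2$ intervals $I$, and the second stage rejects with probability at least $2/3$. ∎

**Proof of Proposition 4.** Let $s=|\Xi|$. Run the learner of (F4) on each $f_p$ with error $\epsilon/8s$ and failure probability $1/10s$. Let $h(x)$ be the element of $\Xi$ whose thresholds match the $s$ hypotheses at $x$, or an arbitrary element if there is none. Estimate $\mathrm{dist}(f,h)$ from $O(1/\epsilon^2)$ further examples. Accept if the estimate is at most $\epsilon/2$ and $\epsilon_{\rm M}(h)\le\epsilon/8$. The second condition is checked without access to $f$.

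If $f$ is monotone, then $\mathrm{dist}(f,h)\le\epsilon/8$ with probability at least $9/10$. If $f$ is $\epsilon$-far and $\epsilon_{\rm M}(h)\le\epsilon/8$, then $\mathrm{dist}(f,h)>7\epsilon/8$. In both cases the answer is correct with probability at least $2/3$. ∎

**Proof of Theorem 1.** Item 2 follows from Theorem 3 and Proposition 4. The upper bound in Item 1 follows from Theorem 2.

For the lower bound in Item 1, fix $p<q$ in $\Xi$ and encode the Boolean values as $p$ and $q$. This does not decrease the distance to monotonicity, since $\mathbf 1[g\ge q]$ is monotone whenever $g$ is. As $\epsilon\to0$, (F3) applies for every $\xi>0$. ∎

## 4. Proof of Theorem 3

### 4.1. Systems of four sets

**Definition 1.** A *system* on a cube consists of up-sets $A,B$ and down-sets $C,D$. Its *core* is $Z=A\cap B\cap C\cap D$. A *cross* of the system is a quadruple
$$(x_a,x_b,x_c,x_d)\in A\times B\times C\times D\quad\text{with}\quad x_a,x_b\preceq x_c,x_d.$$
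A distribution on quadruples is *$K$-spread* if each of its four marginals has a density $\rho$, relative to the uniform distribution, with $\mathrm E[\rho^2]\le K$.

Conditioning a $K$-spread distribution on an event of probability $p$ gives a $(K/p^2)$-spread distribution.

Fix a bowtie in $\Xi$. The *function of a system* is
$$
f=\begin{cases}
a&\text{on }A\setminus B,\\
b&\text{on }B\setminus A,\\
c&\text{on }(A\cap B\cap C)\setminus D,\\
d&\text{on }(A\cap B\cap D)\setminus C,\\
\top&\text{on }(A\cap B)\setminus(C\cup D),\\
\bot&\text{outside }A\cup B,\text{ and on }Z.
\end{cases}
$$

**Lemma 6.** *Let $f$ be the function of a system whose core has measure $\delta$.*

1. *We have $\delta_{\rm M}(f)\le2\delta$. In particular, $f$ is monotone if the core is empty.*
2. *If there is a $K$-spread distribution on crosses, then $\epsilon_{\rm M}(f)\ge\frac1{16K}-\delta$.*

**Proof.** *Item 1.* Moving upwards, a point can only enter $A$ or $B$ and can only leave $C$ or $D$. So $f$ is monotone on the complement of $Z$. At most a $2\delta$ fraction of the edges touch $Z$.

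*Item 2.* Let $g$ be monotone and put $W=Z\cup\{f\ne g\}$. We claim that every cross has a point in $W$. In a cross, $x_a,x_b\in C\cap D$ and $x_c,x_d\in A\cap B$. If the cross avoided $W$, then $g$ would therefore take the values $a,b,c,d$ on its four points. This would give $a,b\le g(x_a\vee x_b)\le c,d$, which is impossible.

Hence one marginal gives $W$ probability at least $1/4$. By Cauchy–Schwarz, $1/4\le\sqrt{K\Pr[W]}$. ∎

### 4.2. Gadgets

The next definition equips a system with labels. In it, a point $z$ of the core should be regarded as available to the label $u$ only if $\gamma_u(z)<1$.

**Definition 2.** An *$(m,M,K,\delta)$-gadget*, where $K$ is a positive integer, consists of:

- a system on $\{0,1\}^m$, with core $Z$;
- a set $R\supseteq Z$ of measure at most $\delta$;
- for each *label* $u\in\{1,\dots,M\}$, functions $X_u:\{0,1\}^m\to\mathbb R$ and $\gamma_u:\{0,1\}^m\to[0,1]$, and a $K$-spread distribution $\mu_u$ on crosses.

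These must satisfy three conditions.

- **(G1)** Both $X_u$ and $X_u+\gamma_u$ are monotone, $\mathrm{Var}[X_u]\le K$, and $\gamma_u=0$ outside $R$.
- **(G2)** For every $z\in Z$, at most one label $u$ has $\gamma_u(z)<1$.
- **(G3)** On the four points of any cross in the support of $\mu_u$, the function $X_u$ takes a single value and $\gamma_u$ vanishes.

A gadget is *$(\ell,K)$-good* if $M=2^\ell$, $\delta=2^{-\ell}$ and $m\le K\ell^2$.

We may always increase $K$ or $\delta$, or discard labels.

**Lemma 7.** *For every $j\ge0$ there is a constant $C_j$ such that, for every sufficiently large power of two $\ell$, there is an $(\ell,K)$-good gadget with $K\le(\log^{(j)}\ell)^{C_j}$.*

The proof is deferred to Section 5. The rest of this section derives Theorem 3, starting with the form in which gadgets will be used.

**Lemma 8.** *Given an $(m,M,K,\delta)$-gadget, there are systems $(A_u,B_u,C_u,D_u)$ on $\{0,1\}^m$, one for each label $u$, such that:*

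1. *The set $A_u\cap C_u\cap B_v\cap D_v$ is contained in $Z$, and is empty if $u\ne v$.*
2. *Each of these systems has a $64K^3$-spread distribution $\nu_u$ on its crosses.*

**Proof.** Draw a cross from $\mu_u$. By Cauchy–Schwarz, the expectation of $|X_u(x_a)-\mathrm E[X_u]|$ is at most $\sqrt{K\cdot\mathrm{Var}[X_u]}\le K$. So this quantity is less than $2K$ with probability at least $1/2$. Hence, for some $\theta_u$, we have $X_u(x_a)\in[\theta_u,\theta_u+1)$ with probability at least $1/8K$. Let $\nu_u$ be $\mu_u$ conditioned on this event.

Obtain $A_u,B_u$ by intersecting $A,B$ with the up-set $\{X_u\ge\theta_u\}$. Obtain $C_u,D_u$ by intersecting $C,D$ with the down-set $\{X_u+\gamma_u<\theta_u+1\}$. Item 2 follows from (G3).

A point $z\in A_u\cap C_u\cap B_v\cap D_v$ lies in $Z$ and has $\gamma_u(z)<1$ and $\gamma_v(z)<1$. So Item 1 follows from (G2). ∎

### 4.3. Addresses

We now let part of the input select a label. Let $M=2^\ell$ and $w=\ell+5$, so that $2^w=32M$. We identify strings with sets.

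**Claim 9.** *There are sets $T_t\subseteq\{1,\dots,w^2\}$ of size $w$, indexed by $t\in\mathbb Z_M$, such that for each $t$ a uniformly random superset of $T_t$ contains some other $T_{t'}$ with probability at most $1/2$.*

**Proof.** Split the ground set into $w$ blocks of size $w$. Choose $2M$ sets independently, each containing one random element of every block. For $t\ne t'$,
$$\mathrm E\big[2^{-|T_{t'}\setminus T_t|}\big]=2^{-w}(1+1/w)^w<3\cdot2^{-w}.$$
So $\sum_{t'\ne t}2^{-|T_{t'}\setminus T_t|}$ has expectation less than $1/4$, and is at most $1/2$ with probability greater than $1/2$. For some outcome, at least $M$ indices $t$ satisfy this bound. Keep $M$ of them and apply the union bound. ∎

Let $\Omega=\{0,1\}^{w^2}\times\{0,1\}^{w^2}$. The *cell* $(t,t')$ consists of the points $(y,y')\in\Omega$ such that $t$ is the only index with $T_t\subseteq y$ and $t'$ is the only index with $T_{t'}\cap y'=\emptyset$. The *address* of these points is $t+t'\in\mathbb Z_M$.

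If two comparable points lie in cells, then they lie in the same cell, and so does every point between them. Call a point outside all cells *high* if it is above a point of some cell, and *low* otherwise. It follows that the high points form an up-set and the low points form a down-set. Leaving a cell upwards leads to a high point, and leaving it downwards leads to a low point.

An address can be erased by moving in either direction. Given $e\in\mathbb Z_M$, choose $t$ uniformly and put $t'=e-t$. Choose uniform strings $y_0,y_1$, put $y=y_0\cup T_t$ and $y'=y_1\setminus T_{t'}$, and let
$$\omega^-=(y_0,y')\ \preceq\ \omega=(y,y')\ \preceq\ \omega^+=(y,y_1).$$
We call this a *random triple for $e$*. It *succeeds* if $\omega$ lies in the cell $(t,t')$. By Claim 9, this has probability at least $1/4$.

On success, $y$ determines $t$ and $y'$ determines $t'$. Given $t$, the strings $y$ and $y'$ are independent and uniform on subcubes of codimension $w$. Therefore, for every $e$ and every $\alpha\in\Omega$,
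$$\Pr[\text{success},\ \omega^-=\alpha]\le\frac{32}{|\Omega|},\qquad\Pr[\text{success},\ \omega^+=\alpha]\le\frac{32}{|\Omega|},\tag1$$
$$\Pr[\text{success},\ \omega=\alpha]\le\frac{32^2M}{|\Omega|}\cdot\mathbf 1[\alpha\text{ has address }e].\tag2$$

### 4.4. The hard functions

Fix an $(\ell,K)$-good gadget and the systems of Lemma 8. Given maps $\pi_1,\pi_2$ from addresses to labels, define four sets of points $(\alpha_1,\alpha_2,z)\in\Omega\times\Omega\times\{0,1\}^m$:

- $A^*$: either $\alpha_1$ is high, or it has an address $e$ and $z\in A_{\pi_1(e)}$.
- $C^*$: either $\alpha_1$ is low, or it has an address $e$ and $z\in C_{\pi_1(e)}$.
- $B^*$: either $\alpha_2$ is high, or it has an address $e$ and $z\in B_{\pi_2(e)}$.
- $D^*$: either $\alpha_2$ is low, or it has an address $e$ and $z\in D_{\pi_2(e)}$.

By the properties of cells, these sets form a system. Let $f_{\pi_1,\pi_2}$ be its function.

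**Lemma 10.** *Let $f=f_{\pi_1,\pi_2}$.*

1. *We have $\delta_{\rm M}(f)\le2^{1-\ell}$. If $\pi_1$ and $\pi_2$ have disjoint images, then $f$ is monotone.*
2. *If $\pi_1$ and $\pi_2$ are bijections, then $\epsilon_{\rm M}(f)\ge2^{-48}K^{-3}-2^{-\ell}$.*

**Proof.** *Item 1.* At a point of the core, $\alpha_1$ and $\alpha_2$ have addresses $e_1$ and $e_2$. Moreover $z\in A_u\cap C_u\cap B_v\cap D_v$, where $u=\pi_1(e_1)$ and $v=\pi_2(e_2)$. By Lemma 8, $z\in Z$ and $u=v$. So the core has measure at most $2^{-\ell}$, and it is empty if the images are disjoint. Now apply Lemma 6.

*Item 2.* Choose a label $u$ uniformly. Given $u$, independently draw a cross $(x_a,x_b,x_c,x_d)$ from $\nu_u$ and random triples $(\omega_i^-,\omega_i,\omega_i^+)$ for $\pi_i^{-1}(u)$, for $i=1,2$. Condition on both triples succeeding, which has probability at least $1/16$. Then
$$(\omega_1,\omega_2^-,x_a),\qquad(\omega_1^-,\omega_2,x_b),\qquad(\omega_1,\omega_2^+,x_c),\qquad(\omega_1^+,\omega_2,x_d)$$
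is a cross of $(A^*,B^*,C^*,D^*)$.

Consider the density of the first point at $(\alpha_1,\alpha_2,z)$. By (2), only one label $u$ can contribute, and it is determined by $\alpha_1$. This label is chosen with probability $1/M$. By (1) and (2), the density is at most
$$16\cdot32^2\cdot32\cdot\rho_u(z)=2^{19}\rho_u(z),$$
where $\rho_u$ is the density of $x_a$ under $\nu_u$. Its second moment is therefore at most $2^{38}\cdot64K^3$. The other three points are treated in the same way, and Lemma 6 completes the proof. ∎

Consider two distributions on pairs $(\pi_1,\pi_2)$.

- **Yes.** Choose a uniformly random set $S$ of $M/2$ labels. Let $\pi_1$ and $\pi_2$ be independent uniformly random functions into $S$ and into its complement, respectively.
- **No.** Let $\pi_1$ and $\pi_2$ be independent uniformly random bijections.

**Claim 11.** *For an algorithm that makes $q\le M/2$ adaptive queries to $f_{\pi_1,\pi_2}$, the acceptance probabilities under the two distributions differ by at most $2q^2/M$.*

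**Proof.** A query can be answered from at most one value of $\pi_1$ and one value of $\pi_2$. Both distributions are invariant under permuting the arguments of $\pi_1$ and, separately, those of $\pi_2$. So we may answer the successive new arguments of $\pi_i$ from a list drawn in advance, distributed as the values of $\pi_i$ at $q$ fixed distinct arguments. It suffices to compare the distributions of the pair of lists.

The $2q$ entries contain a repetition with probability at most $2q^2/M$ under Yes, and at most $q^2/M$ under No. Both distributions are invariant under permuting the labels. Hence, conditioned on no repetition, both give a uniformly random sequence of $2q$ distinct labels. ∎

**Conclusion.** Let $\lambda=\log^{(j)}n=1/\epsilon$, and let $\ell$ be the power of two in $[4\epsilon\sqrt n,\,8\epsilon\sqrt n)$. Lemma 7, applied with $j+1$, gives an $(\ell,K)$-good gadget with $K\le(\log\lambda)^{C_{j+1}}$. The number of variables of $f_{\pi_1,\pi_2}$ is
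$$m+4w^2\le(K+5)\ell^2\le64(K+5)\,n/\lambda^2,$$
which is at most $n$ for large $n$. Add dummy variables to reach $n$. This preserves $\epsilon_{\rm M}$ and does not increase $\delta_{\rm M}$.

For large $n$ we also have $2^{-48}K^{-3}-2^{-\ell}>\epsilon$. By Lemma 10, every Yes function is monotone, while every No function is $\epsilon$-far and has $\delta_{\rm M}\le2^{-\epsilon\sqrt n}$. This proves Item 1 of Theorem 3. By Claim 11, a tester needs at least $\sqrt{M/6}\ge2^{\epsilon\sqrt n}$ queries, which proves Item 2. ∎

## 5. Constructing the gadgets

All our gadgets are obtained from one simple gadget by repeated use of the following lemma.

**Lemma 12 (amplification).** *Suppose that an $(m,M,K,\delta)$-gadget exists. Let $k,r$ be positive integers with $r\delta\le1/18$. Let $\mathcal W\subseteq\{0,1,\dots,M\}^r$ be a nonempty set of words such that:*

- *every word has at least $49Kk^2$ nonzero letters;*
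- *any two distinct words have the same nonzero letter in at most $k$ positions.*

*Then there is an $\big(rm,\ |\mathcal W|,\ K',\ (r\delta)^k\big)$-gadget with $K'=\lceil2\cdot10^9\,(r/k^2)^4\rceil$.*

The point is that $K'$ depends only on the ratio $r/k^2$, while the number of labels and the measure of $R$ can improve exponentially in $k$. We first use the lemma and then prove it.

### 5.1. Proof of Lemma 7

The proof is by induction on $j$. Throughout, $\ell$ is a sufficiently large power of two.

**The case $j=0$.** Take four blocks of $4\log\ell$ bits each. Let $A$ be the event that the first block is all ones, and $B$ the same event for the second block. Let $C$ be the event that the third block is all zeros, and $D$ the same event for the fourth block. The core is a single point $z$, of measure $\ell^{-16}$.

Obtain $x_a,x_b,x_c,x_d$ from $z$ by replacing the second, first, fourth and third block, respectively, with uniform bits. This is an $\ell^{12}$-spread distribution on crosses. With $R=\{z\}$, one label, and $X_1=\gamma_1=0$, we have a $(16\log\ell,\ 1,\ \ell^{12},\ \ell^{-16})$-gadget.

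First we shrink the core. Apply Lemma 12 with $k=\ell$, $r=49\ell^{14}$ and the single word $1^r$. Here $r\delta=49/\ell^2\le1/18$. We get an $(m_1,1,K_1,2^{-\ell})$-gadget with $m_1,K_1\le\ell^{O(1)}$.

Next we create labels. Let $\mathbb F$ be a field whose size is the power of two in $[49K_1\ell^2,\,98K_1\ell^2)$. Index $r=|\mathbb F|^2$ positions by $\mathbb F^2$. As words, take the indicator vectors of the graphs of all polynomials of degree at most $\ell$. There are at least $2^\ell$ words. Each has $|\mathbb F|$ ones, and two of them share at most $\ell$ ones. Also $r2^{-\ell}\le1/18$.

Lemma 12 with $k=\ell$ gives an $(\ell^{O(1)},\,2^\ell,\,\ell^{O(1)},\,2^{-\ell})$-gadget. After increasing its third parameter if necessary, it is $(\ell,\ell^{O(1)})$-good.

**From $j$ to $j+1$.** Let $\ell_0$ be the power of two in $[5\log\ell,\,10\log\ell)$. By induction there is an $(\ell_0,K)$-good gadget with $K\le(10\log^{(j+1)}\ell)^{C_j}$. It has $M=2^{\ell_0}\ge\ell^5$ labels. Put
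$$k=2\ell/\ell_0,\qquad r=49Kk^2\le\sqrt M.$$

Identify the labels $1,\dots,M$ with the elements of a field. As words, take the evaluations at $r$ distinct points of all polynomials of degree at most $k$. Every letter is a label, so the letter $0$ of Lemma 12 does not occur. Two distinct words agree in at most $k$ positions.

There are $M^{k+1}\ge2^\ell$ words. Also $r\delta\le M^{-1/2}$, so $(r\delta)^k\le2^{-\ell}$. Lemma 12 gives a gadget with $K'=2\cdot10^9(49K)^4$ and with dimension at most
$$rK\ell_0^2=196K^2\ell^2\le K'\ell^2.$$
After discarding labels it is $(\ell,K')$-good, and $K'\le(\log^{(j+1)}\ell)^{4C_j+1}$. ∎

### 5.2. Proof of Lemma 12

Write $\Gamma=\{0,1\}^m$. The new gadget is defined on $\Gamma^r$, and its labels are the words of $\mathcal W$. Note that $r\ge49Kk^2$.

**Step 1: A linear identity.** Let $E=A\cap B$, and define four monotone functions from $\Gamma$ to $[0,3]$:
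$$\phi_a=2\cdot\mathbf 1_A+\mathbf 1_{E\setminus(C\cup D)},\qquad\phi_b=2\cdot\mathbf 1_B+\mathbf 1_{E\setminus(C\cup D)},$$
$$\phi_c=\mathbf 1_{A\cup B}+2\cdot\mathbf 1_{E\setminus C},\qquad\phi_d=\mathbf 1_{A\cup B}+2\cdot\mathbf 1_{E\setminus D}.$$
They satisfy
$$\phi_a+\phi_b-\phi_c-\phi_d=2\cdot\mathbf 1_Z.\tag3$$
Outside $E$, both $\phi_a+\phi_b$ and $\phi_c+\phi_d$ equal $2\cdot\mathbf 1_{A\cup B}$. On $E$, the left-hand side of (3) is
$$2+2(1-\mathbf 1_C)(1-\mathbf 1_D)-2(1-\mathbf 1_C)-2(1-\mathbf 1_D)=2\cdot\mathbf 1_C\mathbf 1_D.$$
In addition, every cross satisfies
$$\phi_a(x_a)\ge2,\qquad\phi_b(x_b)\ge2,\qquad\phi_c(x_c)\le1,\qquad\phi_d(x_d)\le1.\tag4$$

For $z=(z_1,\dots,z_r)\in\Gamma^r$, let $\Phi_a(z)=\sum_i\phi_a(z_i)$. Define $\Phi_b,\Phi_c,\Phi_d$ in the same way.

**Step 2: The new system.** Consider $r-7k$ independent uniform points of $\Gamma$. Let $U=(U_a,U_b,U_c,U_d)$ be the sums of $\phi_a,\phi_b,\phi_c,\phi_d$ over these points.

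Each sum has variance at most $9r/4$. By Chebyshev's inequality, it is within $\frac92\sqrt r$ of its mean with probability at least $8/9$. So, with probability at least $1-\frac49-r\delta\ge\frac12$, all four sums lie in these windows and none of the points is in $R$.

Each window is covered by at most $10\sqrt r/k$ intervals of length $k$. Hence there is an event $\mathcal E$, of probability
$$p\ge\frac{k^4}{2\cdot10^4\,r^2},\tag5$$
on which no point is in $R$ and $U$ lies in a fixed box of side $k$. Let $V$ be a value that $U$ takes on $\mathcal E$. By (3), $V_a+V_b=V_c+V_d$. Define
$$A'=\{\Phi_a\ge V_a+13k\},\qquad B'=\{\Phi_b\ge V_b+13k\},$$
$$C'=\{\Phi_c\le V_c+8k\},\qquad D'=\{\Phi_d\le V_d+8k\}.$$

These sets form a system. On its core $Z'$ we have $\Phi_a+\Phi_b-\Phi_c-\Phi_d\ge10k$. By (3),
$$\text{every }z\in Z'\text{ has at least }5k\text{ coordinates in }Z.\tag6$$
Let $R'$ be the set of points with at least $k$ coordinates in $R$. It contains $Z'$, and its measure is at most $\binom rk\delta^k\le(r\delta)^k$.

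**Step 3: The functions of a word.** For the letter $0$, put $X_0=\mathbf 1_{E\setminus(C\cap D)}$ and $\gamma_0=\mathbf 1_Z$. Since $X_0+\gamma_0=\mathbf 1_E$, this pair satisfies (G1). For $\sigma\in\mathcal W$, define
$$X'_\sigma(z)=\frac1k\sum_iX_{\sigma_i}(z_i),\qquad Y_\sigma(z)=\frac1k\sum_i\gamma_{\sigma_i}(z_i),\qquad\gamma'_\sigma=\min\{1,\max\{0,Y_\sigma-1\}\}.$$

We check (G1). The functions $X'_\sigma$ and $X'_\sigma+Y_\sigma$ are monotone. Hence so is
$$X'_\sigma+\gamma'_\sigma=\min\big\{X'_\sigma+1,\ \max\{X'_\sigma,\ X'_\sigma+Y_\sigma-1\}\big\}.$$
By independence, $\mathrm{Var}[X'_\sigma]\le rK/k^2\le(r/k^2)^2\le K'$. Outside $R'$ we have $Y_\sigma<1$, so $\gamma'_\sigma=0$.

We check (G2). Let $z\in Z'$ and let $\sigma\ne\tau$ be words. By (6), there are at least $4k$ positions $i$ with $z_i\in Z$ at which $\sigma$ and $\tau$ do not share a nonzero letter. At such a position, either one of the two letters is $0$ or the letters are distinct labels. In both cases $\gamma_{\sigma_i}(z_i)+\gamma_{\tau_i}(z_i)\ge1$. So $Y_\sigma(z)+Y_\tau(z)\ge4$, and at least one of $\gamma'_\sigma(z)$ and $\gamma'_\tau(z)$ equals 1.

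**Step 4: The crosses of a word.** Fix $\sigma\in\mathcal W$. Among its nonzero positions, fix $7k$ disjoint groups of size $h=7Kk$. Generate four points $x_a,x_b,x_c,x_d\in\Gamma^r$ as follows, making all choices independently.

1. In each group, select one position uniformly.
2. At each selected position $i$, give the four points the four entries of a cross drawn from $\mu_{\sigma_i}$.
3. At every other position, give all four points the same uniform element of $\Gamma$.

By construction $x_a,x_b\preceq x_c,x_d$.

We claim that this distribution is 3-spread. Let $\rho_i$ be the density of the first marginal of $\mu_{\sigma_i}$. The density of $x_a$ at $z$ is
$$\prod_{\text{groups }G}\Big(\frac1h\sum_{i\in G}\rho_i(z_i)\Big).$$
For uniform $z$, the variables $\rho_i(z_i)$ are independent, with mean 1 and second moment at most $K$. So the second moment of the product is at most $(1+K/h)^{7k}<3$. The same calculation applies to $x_b$, $x_c$ and $x_d$.

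The $r-7k$ unselected coordinates are independent and uniform, whatever $\sigma$ and the selected positions are. Let $\mu'_\sigma$ be the distribution conditioned on these coordinates satisfying $\mathcal E$. It is $(3/p^2)$-spread, and $3/p^2\le K'$ by (5).

On $\mathcal E$, the inequalities (4) give
$$\Phi_a(x_a)\ge(V_a-k)+14k,\qquad\Phi_c(x_c)\le(V_c+k)+7k,$$
and likewise for $x_b$ and $x_d$. Hence $\mu'_\sigma$ is supported on crosses of $(A',B',C',D')$.

It remains to check (G3). At a selected position $i$, the function $X_{\sigma_i}$ is constant on the four entries and $\gamma_{\sigma_i}$ vanishes on them, by (G3) for the old gadget. At an unselected position the same holds, because the four entries coincide and lie outside $R$. Therefore $X'_\sigma$ takes a single value on the four points, and $\gamma'_\sigma$ vanishes on them. ∎
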